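# At Most Two Peaks: The Shape of the Return Distribution in LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional LQR studies the whole distribution of the discounted cost of a linear system. A multimodal disturbance can give this distribution several peaks. We ask how many peaks the dynamics can create when the disturbance is Gaussian. The answer is two, whatever the state dimension, feedback gain, discount parameter and initial state. Two peaks do occur under optimal feedback, at every discount parameter. They require $2+\sqrt2<\delta_1^2<1+\kappa$, where $\kappa$ is the ratio of the two largest eigenvalues of the cost operator and $\delta_1$ is a linear function of the initial state. The density is log-concave when $\delta_1^2\ge(1+\sqrt2)(\kappa-1)$. None of these constants can be improved. The results hold for squared norms of Gaussian vectors in any separable Hilbert space, so they also cover truncated returns and partially observable systems. Gaussianity is essential: symmetric log-concave disturbances arbitrarily close to a Gaussian can produce arbitrarily many peaks.

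**Index Terms.** Distributional LQR, Gaussian quadratic forms, unimodality, log-concavity, total positivity.

## I. Introduction

Distributional reinforcement learning evaluates a policy through the distribution of its return [1]. This reveals features that the value function hides, such as outcomes that cluster around several distinct values.

Wang *et al.* [2] developed this approach for the discounted linear quadratic regulator (LQR). In their Example 1, Gaussian and uniform disturbances give returns of chi-square appearance, while a multimodal disturbance gives a return with several peaks. Their Remark 1 argues heuristically that, under Gaussian noise, the return resembles a chi-square variable for small initial states and a Gaussian one for large initial states. One might conclude that extra peaks must come from the disturbance. However, the return is a nonlinear function of infinitely many random variables, which act on infinitely many scales. This raises a question:

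> *How many peaks can the return distribution have when the disturbance is Gaussian?*

We show that a second peak can appear and a third cannot. We also give sharp conditions that exclude the second peak.

### A. Related Work

The paper [2] gives a series for the return and studies its variance, sensitivity and approximation. Teng *et al.* [3] show, under a positive definiteness condition, that the truncated return is a weighted noncentral chi-square variable for Gaussian noise. They also show that its cumulative distribution function (CDF) is log-concave for log-concave noise. The exact variance of the return is computed in [4]. None of these properties limits the number of peaks of the density.

More is known about the noncentral chi-square distribution, in which all weights are equal. With at least two degrees of freedom it is log-concave [5]. Yu [6] classified the remaining cases. In particular, for a standard normal $Z$, the variable $(Z+\delta)^2$ is bimodal exactly when $\delta^2$ exceeds a threshold close to $4.217$.

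For unequal weights and zero means, unimodality follows from Yamazato's theorem on self-decomposable laws [7]. Gaunt and Ouimet [8] study log-convexity and log-concavity of sums and differences of two noncentral gamma variables. Bobkov, Naumov and Ulyanov [9] estimate the maximum of the density of a weighted chi-square sum. We know of no earlier bound on the number of peaks for arbitrary weights and means.

Our tools are classical. They are Ruben's mixture representation [10], Descartes' rule of signs [5], [11], and Prékopa's theorem [12]. The first and third are also used in [3], and the crossing argument in our Lemma 3 is a discrete relative of one in [6]. The main new step is an induction that removes one eigenvalue at a time while controlling the sign changes of the derivative of the density.

### B. Contributions

1. We prove that the return under Gaussian noise has at most two peaks (Theorem 1). The bound holds for every positively weighted noncentral chi-square sum, finite or infinite.
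2. We give conditions for unimodality and for log-concavity of the density that involve only two numbers (Theorem 2). We translate them into conditions on the initial state and the discount parameter (Corollary 1).
3. We show that the constants are sharp for optimally controlled systems, and that two peaks occur at every discount parameter (Theorem 3).
4. We show that no bound on the number of peaks holds for log-concave noise, even near the Gaussian (Theorem 4).

The closest earlier results are those of [6] and [3]. Theorem 1 extends the two-peak bound for one squared Gaussian in [6] to any number of unequally weighted terms. Compared with [3], we determine shape properties of the density itself, for the untruncated return.

### C. Organisation and Notations

Section II states the problem and Section III the main results. Section IV treats partial observations, Section V revisits two systems from [2], and Section VI concludes. Proofs are in the Appendix.

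We write $\mathbb N=\{0,1,\dots\}$, and $\ell^2$ for the space of square-summable vector sequences. The symbol $\|\cdot\|$ denotes the Hilbert or operator norm. The variables $Z,Z_1,Z_2,\dots$ are independent and standard normal. For a sequence $(a_k)_{k\in\mathbb N}$, we set $a_{-1}=0$ and $\Delta a_k=a_k-a_{k-1}$.

## II. Problem Statement

Consider the system
$$x_{t+1}=Ax_t+Bu_t+v_t,\qquad u_t=Kx_t,\qquad x_0=x\in\mathbb R^n .$$
Unless stated otherwise, the $v_t$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, and $A_K=A+BK$ is stable.

### A. The Random Return

Let $Q,R$ be positive definite, $Q_K=Q+K^{\rm T}RK$ and $\gamma\in(0,1)$. The random return is
$$G^K(x)=\sum_{t=0}^\infty\gamma^t x_t^{\rm T}Q_Kx_t .$$
Define an injective Hilbert–Schmidt operator on $\ell^2$ by
$$(\mathcal T\xi)_t=\gamma^{(t+1)/2}Q_K^{1/2}\sum_{j=0}^tA_K^{t-j}\Sigma^{1/2}\xi_j .\tag{1}$$
With $\xi_j=\Sigma^{-1/2}v_j$ and $h=(\Sigma^{-1/2}A_Kx,0,0,\dots)$, the same formula gives
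$$G^K(x)=x^{\rm T}Q_Kx+\|\mathcal T(\xi+h)\|^2 .$$

Let $Y$ be any nonconstant Gaussian vector in a real separable Hilbert space. Expanding $Y$ in the eigenvectors of its covariance shows that $\|Y\|^2$ has the form
$$X=c+\sum_{i\ge1}\lambda_i(Z_i+\delta_i)^2,\qquad \lambda_1\ge\lambda_2\ge\dots>0,\qquad \sum_i\lambda_i(1+\delta_i^2)<\infty .\tag{2}$$
The sum may be finite or infinite. Every such $X$ has a density, because its first term has one.

In particular, $G^K(x)$ has the form (2). Here the $\lambda_i$ are the eigenvalues of the cost operator $\mathcal T^*\mathcal T$, and $\delta_i=\langle\varphi_i,h\rangle$ for an orthonormal basis $(\varphi_i)$ of its eigenvectors. Therefore
$$\delta_1=\ell^{\rm T}x\ \text{ for a fixed }\ell\in\mathbb R^n,\qquad \delta_1^2\le\|\Sigma^{-1/2}A_Kx\|^2 .\tag{3}$$
When (2) has at least two terms, we set $\kappa=\lambda_1/\lambda_2$. For the return, $\kappa$ does not depend on $x$.

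### B. Peaks

A random variable with a density has *at most $m$ peaks* if there are points $-\infty=z_0\le z_1\le\dots\le z_{2m}=\infty$ such that its CDF is convex on each $(z_{2j},z_{2j+1})$ and concave on each $(z_{2j+1},z_{2j+2})$. Equivalently, a version of its density is alternately nondecreasing and nonincreasing on these intervals. It is *unimodal* if this holds with $m=1$.

**Example 1.** Take a scalar system with $A_K=1/2$, $Q_K=\Sigma=1$ and $x=6$. As $\gamma\to0$, the variable $(G^K(x)-36)/\gamma$ converges in distribution to $(Z+3)^2$. The density of the limit is proportional to $z^{-1/2}e^{-z/2}\cosh(3\sqrt z)$. This function is unbounded near $0$, is below $7$ at $z=1$, and is above $13$ at $z=4$. The limit is therefore not unimodal. By Lemma 1 in the Appendix, neither is the return for small $\gamma$.

Many terms of (2) can be bimodal at once, on very different scales. The problem is whether their peaks can accumulate in the sum.

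## III. Main Results on the Shape of the Return

### A. The Number of Peaks

The first theorem shows that peaks do not accumulate. Its proof is in Appendix B.

**Theorem 1.** *Every random variable of the form (2) has at most two peaks. In particular, $G^K(x)$ has at most two peaks for every stabilising $K$, every $\gamma\in(0,1)$ and every $x$.*

**Remark 1.** The theorem also covers both approximations used in [2]. One is the finite-horizon return. The other is the truncated series $G_N^K(x)$, which by telescoping equals
$$\sum_{t<N}\gamma^tx_t^{\rm T}Q_Kx_t+\gamma^Nx_N^{\rm T}Px_N,\qquad P=Q_K+\gamma A_K^{\rm T}PA_K .$$
Both are squared norms of Gaussian vectors. The same is true with time-varying affine policies and correlated Gaussian disturbances of nonzero mean, provided the expected cost is finite. A return with three peaks is thus incompatible with every such linear-Gaussian model, of any order.

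### B. Unimodality and Log-Concavity

The next theorem needs only $\kappa$ and $\delta_1$. All other parameters in (2) are unrestricted. The proof is in Appendix C.

**Theorem 2.** *Let $X$ have the form (2), with at least two terms.*

*(i) $X$ is unimodal unless*
$$2+\sqrt2<\delta_1^2<1+\kappa .\tag{4}$$
*In particular, $X$ is unimodal whenever $\kappa\le1+\sqrt2$.*

*(ii) The density of $X$ is log-concave if*
$$\delta_1^2\ge(1+\sqrt2)(\kappa-1).\tag{5}$$

By (3), the initial states that give two peaks lie in two parallel slabs. Along any ray on which $\ell^{\rm T}x\ne0$, the return is unimodal near the origin and log-concave far from it. A second peak can appear only between the two regimes described in [2, Remark 1].

The following consequences are proved in Appendix D.

**Corollary 1.**

*(i) If $\|\Sigma^{-1/2}A_Kx\|^2\le2+\sqrt2$, then $G^K(x)$ is unimodal for all $Q$, $R$ and $\gamma$.*

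*(ii) For fixed $A_K$, $Q_K$ and $\Sigma$, there is $\gamma_0<1$ such that $G^K(x)$ is unimodal for all $\gamma\in(\gamma_0,1)$ and all $x$.*

*(iii) The density of $G^K(0)$ is log-concave if and only if $\kappa=1$. In that case the density of $G^K(x)$ is log-concave for every $x$.*

### C. Sharpness

For $\kappa_0>1$ and $\nu_0\ge0$, consider the problem
$$A=\tfrac12I_2,\qquad B=R=\Sigma=I_2,\qquad Q={\rm diag}(\kappa_0,1),\qquad x=(2\sqrt{\nu_0},0)^{\rm T},\tag{6}$$
with its optimal gain $K$. The next theorem is proved in Appendix E.

**Theorem 3.** *In problem (6), as $\gamma\to0$, we have $\kappa\to\kappa_0$, and both $\delta_1^2$ and $\|\Sigma^{-1/2}A_Kx\|^2$ tend to $\nu_0$. Moreover:*

*(i) If $\kappa_0>1+\sqrt2$ and $\nu_0$ is below and sufficiently close to $1+\kappa_0$, the return in (6) has two peaks for all small $\gamma$.*

*(ii) If $\nu_0<(1+\sqrt2)(\kappa_0-1)$, the return in (6) is not log-concave for any sufficiently small $\gamma$.*

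*(iii) For every $\gamma\in(0,1)$, there is an LQR problem with positive definite $Q,R,\Sigma$ whose optimal gain satisfies $\|A_K\|<1$ and gives a return with two peaks from some initial state.*

Thus the upper end of (4) is optimal for every $\kappa>1+\sqrt2$, and (5) is optimal for every $\kappa$. Letting $\kappa_0\downarrow1+\sqrt2$ shows that the constants $1+\sqrt2$ and $2+\sqrt2$ in Theorem 2(i) and Corollary 1(i) cannot be increased. By part (iii), the threshold $\gamma_0$ must depend on the system. We do not claim that (4) is sufficient for a second peak.

### D. Log-Concave Disturbances

Log-concavity of the CDF requires only log-concave noise [3]. The bound on the number of peaks does not extend to that class, as we prove in Appendix F.

**Theorem 4.** *Let $m\ge1$ and $\tau\in(0,1)$. There is a smooth even density $e^{-V}$ on $\mathbb R$, with $|V''-1|\le\tau$ everywhere, that has the following property. For the scalar problem $A=1/2$, $B=Q=R=1$ with this disturbance density and a suitable $x$, the return of the optimal gain has more than $m$ peaks for all small $\gamma$.*

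## IV. Extension to Partially Observable Systems

Suppose that only $y_t=Cx_t+s_t$ is measured, where the $s_t$ are i.i.d. Gaussian and independent of $(v_t)$. Consider the controller
$$\hat x_{t+1}=A\hat x_t+Bu_t+L(y_t-C\hat x_t),\qquad u_t=K\hat x_t,$$
with deterministic $x_0$ and $\hat x_0$. Its return is $G^{KL}=\|Y\|^2$, where
$$Y=\big(\gamma^{t/2}Q^{1/2}x_t,\ \gamma^{t/2}R^{1/2}u_t\big)_{t\in\mathbb N}.$$

**Corollary 2.** *Suppose that $A+BK$ and $A-LC$ are stable. Let $\lambda_1\ge\lambda_2$ be the two largest eigenvalues of the covariance of $Y$. Let $e$ be a unit eigenvector for $\lambda_1$, and put $\delta_1=\langle e,\mathbb EY\rangle/\sqrt{\lambda_1}$. Then $G^{KL}$ has at most two peaks. It is unimodal unless (4) holds, and it is log-concave if (5) holds.*

Indeed, stability gives $\mathbb E\|Y\|^2<\infty$, so $Y$ is a Gaussian vector in $\ell^2$. Its covariance has infinite rank because $\Sigma$ and $Q$ are positive definite. Theorems 1 and 2 therefore apply.

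## V. Examples

### A. A Scalar System

Example 1 of [2] has $A_K=0.5316$, $\Sigma=1$ and $x=1$. By Corollary 1(i), its return under Gaussian noise is unimodal. With the same gain, this remains true for every $\gamma$ and every $|x|\le3.47$.

### B. Data Centre Cooling

In the three-state system of [2, Section V], $B=Q=R=\Sigma=I$. For the gain reported there, Gershgorin's theorem gives
$$A_K=0.448I+E,\qquad\|E\|\le0.005,\qquad 1.298I\preceq Q_K\preceq1.335I .$$
Let $\mathcal T'$ be the operator (1) with $Q_K$ replaced by $I$. Let $\mathcal T^\circ$ be obtained by also replacing $A_K$ by $0.448I$. It consists of three identical scalar operators, so its two largest singular values coincide.

If $\mathcal S$ is the right shift on $\ell^2$, the state recursion gives
$$(I-\sqrt\gamma A_K\mathcal S)\mathcal T'=(I-0.448\sqrt\gamma\,\mathcal S)\mathcal T^\circ .$$
Hence $\|\mathcal T^\circ\xi-\mathcal T'\xi\|\le\frac{0.005}{0.552}\|\mathcal T'\xi\|\le0.01\|\mathcal T'\xi\|$. The min–max principle yields
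$$\kappa\le\frac{1.335}{1.298}\Big(\frac{1.01}{0.99}\Big)^2<1.08 .$$
The return is therefore unimodal for every initial state and every discount parameter. It is log-concave as soon as $\delta_1^2\ge0.2$.

## VI. Conclusions

Under Gaussian noise, the LQR return has one or two peaks. A second peak requires the largest eigenvalue of the cost operator to exceed the next by a factor of more than $1+\sqrt2$, together with an initial state in the window (4). The bound depends on exact Gaussianity.

Our proofs use the positivity of the weights. They leave open the number of peaks of the difference between two controllers' returns on the same noise, which is generally an indefinite quadratic form.

## Appendix

### A. Auxiliary Results

**Lemma 1.** *Let $X_j\to X$ in distribution, where all variables have densities. If every $X_j$ has at most $m$ peaks, so does $X$. If every $X_j$ has a log-concave density, so does $X$.*

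*Proof.* Pass to a subsequence along which the break points converge in $[-\infty,\infty]$. The CDFs converge pointwise, so convexity and concavity pass to the limiting open intervals. The second statement is the standard weak closedness of log-concave laws [13]. ∎

For a sequence or a continuous function, let ${\rm sc}(\cdot)$ be its number of sign changes, with zeros ignored. For a finite signed measure $\sigma$, we write ${\rm sc}(\sigma)\le m$ if $\mathbb R$ splits into $m+1$ intervals, possibly single points, on each of which $\sigma$ has one sign.

If a density $f$ has bounded variation, $df$ denotes its distributional derivative. Since $f\ge0$ and $f(-\infty)=0$, the first sign of $df$ is positive. Thus ${\rm sc}(df)\le3$ implies at most two peaks.

Put $\pi_k(r)=e^{-r}r^k/k!$ and $\pi_{-1}=0$, so that $\pi_k'=\pi_{k-1}-\pi_k$. The next lemma collects standard variation-diminishing facts [5], [11, Part V].

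**Lemma 2.**

*(a) An entire function $\sum_ka_kz^k$ with real coefficients has at most ${\rm sc}(a)$ sign changes on $(0,\infty)$.*

*(b) If $\sigma$ is a finite signed measure on $[0,\infty)$ with ${\rm sc}(\sigma)\le m$, then the sequence $\int\pi_k\,d\sigma$ has at most $m$ sign changes.*

*(c) For $c\ge0$, convolution with $(\pi_k(c))_{k\in\mathbb N}$ does not increase the number of sign changes of a sequence.*

*Proof.* Pointwise limits cannot increase the number of sign changes. So (a) follows from Descartes' rule for the partial sums.

If $\sigma$ has finite support in $(0,\infty)$, then (b) is Descartes' rule for the exponential sum $t\mapsto\sum_j\sigma(\{r_j\})e^{-r_j}r_j^t$. In general, discretise $\sigma$ within its intervals of constant sign, translate it slightly to the right, and pass to the limit.

For (c), inserting $a_k+ta_{k-1}$ between $a_{k-1}$ and $a_k$ creates no sign change when $t\ge0$. Hence multiplying the generating function by $1+t\zeta$ creates none. Now use $(1+c\zeta/N)^N\to e^{c\zeta}$. ∎

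Let $g_\alpha(z)=z^{\alpha-1}e^{-z}/\Gamma(\alpha)$ for $z>0$, and $g_\alpha(z)=0$ otherwise. Let $Y\in\mathbb R^d$ be independent of $Z'\sim\mathcal N(0,I_d)$. Conditioning on $Y$ in the Poisson mixture formula for the noncentral chi-square law shows that $\frac12\|Y+Z'\|^2$ has density
$$\sum_{k\ge0}\mathbb E\big[\pi_k(\tfrac12\|Y\|^2)\big]\,g_{k+d/2}(z).\tag{7}$$
If $\lambda_1\ge\dots\ge\lambda_d=1$, this applies to $\frac12\sum_{i\le d}\lambda_i(Z_i+\delta_i)^2$ with
$$Y_i=\sqrt{\lambda_i-1}\,Z_i+\sqrt{\lambda_i}\,\delta_i .\tag{8}$$
This is Ruben's representation [10].

Take $d=2$, $\lambda_1=\kappa>1$ and $\delta_1^2=\nu$. Define
$$p_k=\mathbb E\,\pi_k\Big(\tfrac12\big(\sqrt{\kappa-1}\,Z+\sqrt{\kappa\nu}\big)^2\Big)>0,$$
and let $\hat p$ be the convolution of $p$ with $(\pi_k(\delta_2^2/2))_k$. Since $(\pi_k(r+c))_k$ is the convolution of $(\pi_k(r))_k$ and $(\pi_k(c))_k$, formula (7) shows that
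$$\tfrac12\big[\kappa(Z_1+\delta_1)^2+(Z_2+\delta_2)^2\big]\quad\text{has density}\quad\sum_{k\ge0}\hat p_k\pi_k(z),\quad z>0 .\tag{9}$$

**Lemma 3.** *Let $r_k=p_k/p_{k-1}$ for $k\ge1$.*

*(a) ${\rm sc}(\Delta p)\le3$.*

*(b) ${\rm sc}(\Delta p)\le1$ if $\nu\ge1+\kappa$ or $\nu\le2+\sqrt2$.*

*(c) If $\nu\ge(1+\sqrt2)(\kappa-1)$, then $(r_k)$ is nonincreasing. Otherwise $r_2>r_1$.*

*Proof.* Put $\epsilon=1/\kappa$, $q=1-\epsilon$ and $b=(q+\nu\epsilon)/2$. A Gaussian integral gives
$$\Pi(\zeta):=\sum_kp_k\zeta^k=\sqrt{\frac{\epsilon}{1-q\zeta}}\,\exp\Big(-\frac{\nu(1-\zeta)}{2(1-q\zeta)}\Big).$$
Hence $(1-q\zeta)^2\Pi'=(b-q^2\zeta/2)\Pi$. Comparing coefficients yields $r_1=b$ and, for $k\ge1$,
$$r_{k+1}=\psi_k(r_k),\qquad\psi_k(s)=\frac{2qk+b-q^2(k-\frac12)/s}{k+1}.$$
Each $\psi_k$ is increasing on $(0,\infty)$. Moreover,
$$D_k(s):=(k+1)s\big(\psi_k(s)-s\big)=bs+\tfrac12q^2-s^2-k(s-q)^2\tag{10}$$
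is nonincreasing in $k$.

Suppose that $r_k\ge s>r_{k+1}$. Then $\psi_k(s)<s$, so (10) gives $\psi_j(s)<s$ for all $j\ge k$. By induction, $r_j<s$ for all $j>k$. Consequently,
$$I_s=\{k\ge1:r_k\ge s\}\ \text{ is an interval of integers for every }s>0 .\tag{11}$$

*Part (a).* We have $\Delta p_0>0$. For $k\ge1$, the inequality $\Delta p_k\ge0$ holds exactly on the interval $I_1$. This allows at most three sign changes.

*Part (b).* The condition $\nu\ge1+\kappa$ is equivalent to $r_1\ge1$. In that case $I_1$ starts at $1$, so ${\rm sc}(\Delta p)\le1$.

It remains to treat $r_1<1$ and $\nu\le2+\sqrt2$. We show that then $r_k\le1$ for all $k$. Put $\eta=\sqrt2-1$, so that $\nu-3\le\eta$ and $\nu-1\le1/\eta$. Set
$$\rho=\epsilon/\eta,\qquad k^*=\frac{1+\rho}{2\rho}.$$
From (10),
$$D_k(1)=\epsilon\Big(\frac{\nu-3+\epsilon}{2}-k\epsilon\Big)\le\eta^2\rho^2(k^*-k).\tag{12}$$
For $k\ge k^*$, therefore, $r_k\le1$ implies $r_{k+1}\le1$. If $\rho\ge1$, then $k^*\le1$ and we are done.

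Let $\rho<1$, and define
$$s_k=(1+\rho)\Big(1-\frac1{2k}\Big)=1-\frac{\rho(k^*-k)}{k}.$$
We have $r_1=(1+(\nu-1)\epsilon)/2\le s_1$. Suppose that $1\le k<k^*$ and $r_k\le s_k$, and write $\mu=k^*-k>0$. By (12),
$$\begin{aligned}(k+1)(1-r_{k+1})&\ge(k+1)\big(1-\psi_k(s_k)\big)\\&=-D_k(1)+q^2\big(k-\tfrac12\big)\big(s_k^{-1}-1\big)\ \ge\ \rho\mu\theta,\end{aligned}$$
where
$$\theta=\frac{(1-\eta\rho)^2}{1+\rho}-\eta^2\rho .$$
As a function of $\rho\in[0,1]$, $\theta$ decreases and vanishes at $1$. Hence $\theta\ge0$, which gives $r_{k+1}\le1$. We also have
$$\theta\ge(1-2\eta\rho)(1-\rho)-\eta^2\rho\ge1-(1+\eta)^2\rho=1-2\rho .$$
Since $2\rho\mu\le1-\rho$, it follows that $\mu\theta\ge\mu-1$, which gives $r_{k+1}\le s_{k+1}$. By induction, $r_k\le1$ up to and including the first integer $k\ge k^*$. Inequality (12) handles all later indices.

*Part (c).* The sign of $r_2-r_1$ is that of $D_1(b)=q^2/2-(b-q)^2$. Here $b-q=(\nu\epsilon-q)/2\ge-q/2$ and $q/\epsilon=\kappa-1$. So $r_2>r_1$ if $\nu<(1+\sqrt2)(\kappa-1)$, and $r_2<r_1$ if $\nu>(1+\sqrt2)(\kappa-1)$.

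By (11), $r_j\ge\min(r_i,r_k)$ whenever $i<j<k$. If $r_2<r_1$, this first gives $r_k\le r_2<r_1$ for all $k\ge2$. Applied to the indices $1<k<k+1$, it then gives $r_{k+1}\le r_k$. The boundary case follows by continuity in $\nu$. ∎

### B. Proof of Theorem 1

By Lemma 1, we may truncate the series, perturb its weights and, if necessary, add a small term. Translation and positive scaling preserve the number of peaks. It therefore suffices to prove the following claim.

*Claim.* Let $d\ge2$ and $\lambda_1>\dots>\lambda_d>0$, with $\delta_1,\dots,\delta_d$ arbitrary. Then the density $f$ of $\frac12\sum_{i\le d}\lambda_i(Z_i+\delta_i)^2$ has bounded variation and ${\rm sc}(df)\le3$.

We use induction on $d$, scaling so that $\lambda_d=1$.

Let $d=2$. Lemmas 3(a) and 2(c) give ${\rm sc}(\Delta\hat p)\le3$. By (9), $df$ consists of an atom $\hat p_0>0$ at the origin and the integrable density
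$$f'(z)=\sum_{k\ge1}\Delta\hat p_k\,\pi_{k-1}(z),\qquad z>0 .$$
If $(\Delta\hat p_k)_{k\ge1}$ has at most two sign changes, then so does $f'$ by Lemma 2(a), and the atom adds at most one. Otherwise this sequence has three sign changes. Its first nonzero term must then be positive, because $\Delta\hat p_0>0$. So $f'>0$ near the origin, and the atom adds no sign change. In both cases ${\rm sc}(df)\le3$.

Let $d\ge3$, and take $Y$ as in (8). Its last coordinate is deterministic, and
$$\tfrac12\|Y\|^2=\tfrac12\delta_d^2+\tfrac12\sum_{i<d}(\lambda_i-1)\Big(Z_i+\delta_i\sqrt{\tfrac{\lambda_i}{\lambda_i-1}}\Big)^2 .$$
This is a nonnegative constant plus a sum of the same type with $d-1$ terms. By induction, its density $\tilde f$ has bounded variation and ${\rm sc}(d\tilde f)\le3$. The measure $d\tilde f$ is supported on $[0,\infty)$.

Let $a_k=\int\pi_k(r)\tilde f(r)\,dr$ be the mixture weights in (7). Integration by parts gives
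$$\Delta a_k=-\int\pi_k'(r)\tilde f(r)\,dr=\int_{[0,\infty)}\pi_k\,d\tilde f .$$
Lemma 2(b) yields ${\rm sc}(\Delta a)\le3$.

For $\alpha>1$, the function $g_\alpha$ is absolutely continuous on $\mathbb R$, with $g_\alpha'=g_{\alpha-1}-g_\alpha$. Since $d/2>1$ and $\sum_ka_k=1$, formula (7) shows that $f$ is absolutely continuous with integrable derivative
$$f'(z)=\sum_{k\ge0}\Delta a_k\,g_{k+d/2-1}(z)=z^{d/2-2}e^{-z}\sum_{k\ge0}\frac{\Delta a_k\,z^k}{\Gamma(k+d/2-1)},\qquad z>0 .$$
By Lemma 2(a), ${\rm sc}(df)\le3$. ∎

### C. Proof of Theorem 2

By Lemma 1, we may assume that the sum has $d<\infty$ terms. We may also assume $\kappa>1$. Indeed, if $\kappa=1$, replace $\lambda_1$ by $(1+\tau)\lambda_1$ and $\delta_1^2$ by $\delta_1^2+3\tau$. Then (5) holds, and letting $\tau\downarrow0$ gives log-concavity, hence also unimodality.

After translation and scaling, $X$ is the sum of the variable in (9) and the independent variable $W=W(Z_3,\dots,Z_d)$, where
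$$W(y)=\tfrac12\sum_{i=3}^d\lambda_i(y_i+\delta_i)^2,\qquad 0<\lambda_i\le1 .$$
The density of $X$ vanishes for $z<0$. For $z>0$ it equals $f(z)=e^{-z}\Phi(z)$, where
$$\Phi=\sum_{k\ge0}\hat p_kJ_k,\qquad J_k(z)=\mathbb E\Big[e^{W}\frac{(z-W)^k}{k!}\mathbf 1\{W\le z\}\Big]>0 .$$

The function $W(y)$ is convex. Since $\lambda_i\le1$, the function $W(y)-\|y\|^2/2$ is concave. Hence
$$e^{W(y)-\|y\|^2/2}\,(z-W(y))^k\,\mathbf 1\{W(y)\le z\}$$
is jointly log-concave in $(y,z)$. Prékopa's theorem [12] states that integrating out variables preserves log-concavity. Thus every $J_k$ with $k\ge0$ is log-concave.

On $(0,\infty)$ we have $J_k'=J_{k-1}$, where $J_{-1}:=J_0'\ge0$. This last derivative exists, since either $W=0$ or, by (7), $W$ has a density that is continuous on $(0,\infty)$. Log-concavity says that $J_{k-1}/J_k$ is nonincreasing for $k\ge0$. Multiplying these ratios, we find that
$$J_k/J_l\ \text{ is nonincreasing on }(0,\infty)\text{ whenever }-1\le k<l .\tag{13}$$

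Fix $s>0$ and put $a_k=\hat p_k-s\hat p_{k-1}$. The bound $J_k(z)\le e^zz^k/k!$ justifies termwise differentiation, so
$$\Phi'-s\Phi=\sum_{k\ge0}a_kJ_{k-1}.\tag{14}$$
Suppose that $(p_k-sp_{k-1})_k$ has at most one sign change. By Lemma 2(c), so does $a$, and $a_0>0$. If $a$ has no sign change, then (14) is nonnegative. Otherwise, choose $l\ge1$ with $a_k\ge0$ for $k<l$ and $a_k\le0$ for $k\ge l$. After division by $J_{l-1}$, every term of (14) is nonincreasing, by (13). In either case,
$$\Phi'-s\Phi\ \text{ never passes from a negative to a positive value.}\tag{15}$$

If (4) fails, Lemma 3(b) gives (15) for $s=1$. Since $f'=e^{-z}(\Phi'-\Phi)$, the density is unimodal.

If (5) holds, Lemma 3(c) gives (15) for every $s>0$. As $\Phi'/\Phi\ge0$, this means that $\Phi'/\Phi$ is nonincreasing. Hence $f$ is log-concave. ∎

### D. Proof of Corollary 1

Part (i) follows from (3) and Theorem 2(i).

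For (ii), it suffices to show that $\kappa\to1$ as $\gamma\to1$. Let $\mathcal T_1$ be the operator (1) with $\gamma=1$. It is bounded because $A_K$ is stable, it commutes with the right shift $\mathcal S$, and $\lambda_1\le\|\mathcal T_1\|^2$.

Given $\tau>0$, choose a unit vector $e$ with $\|\mathcal T_1e\|^2>(1-\tau)\|\mathcal T_1\|^2$. The isometries $\mathcal S^j$ tend weakly to zero. So the Gram matrices of $(e,\mathcal S^je)$ and $(\mathcal T_1e,\mathcal T_1\mathcal S^je)$ tend to $I_2$ and $\|\mathcal T_1e\|^2I_2$, respectively. For a large fixed $j$, it follows that
$$\|\mathcal T_1\xi\|^2>(1-\tau)\|\mathcal T_1\|^2$$
on the unit circle of the plane spanned by $e$ and $\mathcal S^je$. As $\gamma\to1$, $\mathcal T\xi\to\mathcal T_1\xi$ uniformly on this circle. The min–max principle gives $\liminf\lambda_2\ge(1-\tau)\|\mathcal T_1\|^2$, and hence $\kappa\to1$.

For (iii), if $\kappa=1$ then (5) holds for every $x$. Conversely, let $\kappa>1$ and $x=0$, so that $c$ and all $\delta_i$ vanish. Let $f$ be the density of the return and put $H(z)=e^{z/(2\lambda_1)}f(z)$. Then
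$$\int_0^\infty e^{-sz}H(z)\,dz=\prod_i\big(1-\lambda_i/\lambda_1+2s\lambda_i\big)^{-1/2},$$
which is of exact order $s^{-1/2}$ as $s\downarrow0$. In particular, $H$ is not integrable. If $H$ were log-concave, it would be nondecreasing, since otherwise it would decay exponentially. The integral would then be at least of order $s^{-1}$, a contradiction. ∎

### E. Proof of Theorem 3

Suppose that $\|A\|\le1/2$ and $R=I$. Comparison with the zero gain shows that the Riccati solution satisfies $\|P\|\le\frac43\|Q\|$. The optimal gain $K=-\gamma(I+\gamma B^{\rm T}PB)^{-1}B^{\rm T}PA$ therefore obeys
$$\|K\|\le\gamma\|B\|\|Q\| .\tag{16}$$

In problem (6), it follows that $K\to0$ as $\gamma\to0$. By (1), $\gamma^{-1/2}\mathcal T$ converges in Hilbert–Schmidt norm to the map $\xi\mapsto(Q^{1/2}\xi_0,0,\dots)$. The largest singular value of this map is simple. The limits of $\kappa$, $\delta_1^2$ and $\|\Sigma^{-1/2}A_Kx\|^2$ follow, and
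$$\frac{G^K(x)-x^{\rm T}Q_Kx}{2\gamma}\ \longrightarrow\ \tfrac12\big[\kappa_0(Z_1+\sqrt{\nu_0})^2+Z_2^2\big]$$
in distribution. By Lemma 1, it suffices to prove that the limit is not unimodal in case (i) and not log-concave in case (ii). By (9), its density on $(0,\infty)$ is $f=\sum_kp_k\pi_k$, with $(\kappa,\nu)=(\kappa_0,\nu_0)$.

*Part (i).* First take $\nu_0=1+\kappa_0$, so that $r_1=1$. The inequality $\kappa_0>1+\sqrt2$ is equivalent to $1+\kappa_0<(1+\sqrt2)(\kappa_0-1)$. Lemma 3(c) thus gives $r_2>1$. Hence
$$e^zf'(z)=(p_2-p_1)z+O(z^2)$$
is positive at some small $z_0>0$. Now decrease $\nu_0$ slightly. By continuity, $f'(z_0)>0$ still holds, while $f'(0+)=p_0(r_1-1)<0$. The limit is not unimodal. By Theorem 1, the return has exactly two peaks for small $\gamma$.

*Part (ii).* Lemma 3(c) gives $(\log f)''(0+)=r_1(r_2-r_1)>0$.

*Part (iii).* Fix $\gamma$, and let $e_1,\dots,e_n$ be the standard basis. We first use semidefinite data. Set $Ae_i=e_{i+1}/2$ for $i<n$, $Ae_n=0$, and
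$$K=0,\qquad\Sigma=e_1e_1^{\rm T},\qquad Q=ww^{\rm T},\qquad w_i=(2/\sqrt\gamma)^{i-1}.$$
Then $w^{\rm T}A^je_1=\gamma^{-j/2}$ for $j<n$, and it vanishes for $j\ge n$. Take $x=\beta e_1$ with $\beta=3\sqrt{\gamma/(1-\gamma)}$, and write $v_{j-1}=Z_je_1$.

Put $U_t=\beta+\sum_{j=1}^t\gamma^{j/2}Z_j$ for $t\ge0$, and $U_t=0$ for $t<0$. Then $\gamma^{t/2}w^{\rm T}x_t=U_t-U_{t-n}$, so
$$G^K(x)=\sum_{t\ge0}(U_t-U_{t-n})^2 .$$
The limit $U=\lim_tU_t$ is $\mathcal N(\beta,\gamma/(1-\gamma))$. The sum $\sum_{t\ge0}(U_t-U)^2$ has finite expectation and does not depend on $n$. The triangle inequality in $\ell^2$ gives
$$\Big|\sqrt{G^K(x)}-\sqrt n\,|U|\Big|\le2\Big(\sum_{t\ge0}(U_t-U)^2\Big)^{1/2}.$$
Thus $G^K(x)/n\to U^2$ almost surely. The limit is a positive multiple of $(Z+3)^2$ in distribution, so it is not unimodal by Example 1. By Lemma 1, we can fix $n$ for which the return is not unimodal.

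Finally, add $\tau I$ to $Q$ and to $\Sigma$, take $B=\tau I$ and $R=I$, and use the optimal gain. By (16), $K\to0$ as $\tau\downarrow0$. The operators (1) then converge in Hilbert–Schmidt norm, and the mean discounted trajectories converge in $\ell^2$. So the return converges in distribution to the one just constructed. For small $\tau$, we have $\|A_K\|<1$, and the return has two peaks by Lemma 1 and Theorem 1. ∎

### F. Proof of Theorem 4

Let $\phi$ be the standard normal density. At $z=r^2$, with $r>0$, the density of $(Z+\delta)^2$ equals
$$\chi(r)=\frac{\phi(r-\delta)+\phi(-r-\delta)}{2r},\qquad(\log\chi)'(r)=\delta\tanh(\delta r)-r-\frac1r .$$
The maximum of $(\log\chi)'$ over $r>0$ is attained and is continuous in $\delta$. It equals $-2$ for $\delta=0$ and is positive for $\delta=3$. Choose $\delta\in(0,3)$ for which it is zero, and let $r_*$ be a maximiser. Then $\chi'(r_*)=\chi''(r_*)=0$ and $0<r_*<\delta$.

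Let $\vartheta$ be a smooth, compactly supported function equal to $1$ near $0$. For small $s>0$, the function
$$-\big(\chi(r)-\chi(r_*)\big)\,\vartheta\big((r-r_*)/s\big)$$
has $C^2$ norm $O(s)$. Adding it to $\chi$ makes $\chi$ constant near $r_*$. On that flat interval, add $m+1$ disjoint smooth bumps of sufficiently small height. We obtain a smooth function $\omega$, compactly supported in $(0,\delta)$ and arbitrarily small in $C^2$, such that $\chi+\omega$ has at least $m+1$ strict local maxima in $(0,\delta)$.

Let $e^{-V(y)}$ be the probability density proportional to
$$\phi(y)+2(\delta-|y|)\,\omega(\delta-|y|).$$
The perturbation is even, vanishes near $0$, and is supported in $[-\delta,\delta]$. For sufficiently small $\omega$, the density is therefore positive and smooth, with $|V''-1|\le\tau$. If $v$ has this density, then the density of $(v+\delta)^2$ at $r^2$ is proportional to $\chi(r)+\omega(r)$ for $0<r<\delta$. So $(v+\delta)^2$ has more than $m$ peaks.

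Take $x=2\delta$. The return has a density, since conditionally on $v_1,v_2,\dots$ it is a nonconstant quadratic polynomial in $v_0$. By (16), $(G^K(x)-Q_Kx^2)/\gamma\to(v_0+\delta)^2$ in $L^1$ as $\gamma\to0$. Lemma 1 completes the proof. ∎
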